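# The adaptive relaxation parameter for horizontal nonlinear complementarity problems: half speed, divergence, and a least-squares replacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Liu, Zheng and Lu choose the parameter of the relaxation modulus-based method by minimizing the error, with the previous half-step substituted for the unknown solution. We analyze this rule, which their convergence theorem does not cover. If the unrelaxed map is an $\ell$-contraction in the inner-product norm used by the rule, the method converges with or without their cap on the parameter, and its exact worst-case factor is $\sqrt{\ell}$. Under Case (I) of their $H_+$-matrix hypotheses, a diagonally weighted inner product with this property exists. With the unweighted product, the method can diverge from an open set of initial data. We then give a least-squares rule with no cap, line search or tuning constant. If some positive constant parameter gives a contraction in the chosen norm, this rule converges globally with the best contraction constant of any fixed parameter, up to a prefactor $O(\sqrt{k})$ after $k$ steps.

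**Keywords:** horizontal nonlinear complementarity problem; modulus-based method; adaptive relaxation; convergence factor

## 1. Introduction

For $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a nonlinear map $\phi$, the horizontal nonlinear complementarity problem (HNCP) asks for $z,r\in\mathbb R^n$ with

$$Az+q+\phi(z,r)=Br,\qquad \min\{z,r\}=0. \tag{1.1}$$

The modulus-based matrix splitting (MMS) method of Bai [2] was extended to (1.1) by Mezzadri and Galligani [3]. Relaxation was added by Zheng, Li and Vong [4] for linear complementarity problems, and by Tian, Liu, Zheng and Lu [1] for the HNCP.

The convergence theorem of [1] requires the relaxation parameters to lie in an interval $(0,\tau)$. The parameters recommended there come from an adaptive formula, used either as it stands or capped above by $\tau$. Neither version need stay in $(0,\tau)$. The uncapped version performs better in the experiments of [1], whose authors suggest that the theory might be improved. We therefore ask: *does the adaptive method converge, how fast, and can a computable rule deliver what the ideal rule using the solution would guarantee?*

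We know of no earlier analysis of this formula, but several related rules have been studied. Bauschke and Gao [5] prove convergence of a truncated ideal rule for linear nonexpansive maps, where the origin is a known fixed point. Lepage-Saucier [6] substitutes a later image for the solution within Anderson acceleration. The secant rules of Irons and Tuck [7] and of Barzilai and Borwein [8] can cycle on nonlinear problems [9]. Sengar, Kumar and Deepmala [10] safeguard a secant rule for projected splittings. For contractive sweeps, they guarantee the factor of one ordinary sweep while using two sweeps per iteration. Gao, Chu, Ye and Udell [11] use online learning to compete with the best fixed scaling in smooth convex minimization. The MMS map is nonsmooth and in general has no objective function.

Our contributions are the following.

- If the MMS map is an $\ell$-contraction in the norm used by the rule, both versions converge from all initial data, with exact worst-case factor $\sqrt\ell$ (Theorem 3.6).
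- For order-preserving contractions with a primitive Jacobian at the solution, every monotone start with first parameter in $[0,1]$ gives asymptotically half the speed of MMS, barring finite termination (Theorem 3.7).
- With the Euclidean product used in [1], both versions can diverge under the matrix hypotheses of [1] (Theorem 3.9).
- If some positive constant parameter gives a contraction in the chosen norm, a least-squares rule attains the best such contraction constant. At a smooth solution, its convergence factor is at most the worst local one-step factor of the ideal rule (Theorem 4.12).

We write $A=D_A-C_A$, where $D_A$ is the diagonal part, and $\langle A\rangle=|D_A|-|C_A|$. Absolute values and inequalities are entrywise. A matrix $A$ is an $H_+$-matrix if its diagonal entries are positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix. The vector of ones is $\mathbf 1$, and $x^\pm=(|x|\pm x)/2$. For a positive diagonal matrix $W$, we put $(u,v)=u^TWv$ and $\|u\|=(u,u)^{1/2}$.

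Section 2 describes the rule geometrically, and Section 3 analyzes it. Section 4 presents the replacement. Examples and conclusions follow in Sections 5 and 6.

## 2. The relaxation method

Take splittings $A=M_A-N_A$ and $B=M_B-N_B$ and a positive diagonal matrix $\Omega$, such that $M=M_B\Omega+M_A$ is nonsingular. The constant $\gamma$ of [1] only rescales $x$, so we fix $\gamma=2$. With $z=x^+$ and $r=\Omega x^-$, problem (1.1) is equivalent to $x=T(x)$, where

$$T(x)=x-2M^{-1}\big(Az-Br+q+\phi(z,r)\big). \tag{2.1}$$

MMS iterates $T$. The relaxation method computes

$$y^{(k)}=T(x^{(k)}),\qquad d^{(k)}=y^{(k)}-x^{(k)},\qquad x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}. \tag{2.2}$$

Here $y^{(k)}$ is the half-step $x^{(k+1/2)}$ of [1]. The iteration stops if $d^{(k)}=0$, and all estimates below are understood up to that point.

For a fixed point $x^*$, the *ideal rule* [1, (4.1)] chooses $\lambda_k$ to minimize $\|x^{(k+1)}-x^*\|$. Substituting $y^{(k-1)}$ for $x^*$ gives the following method.

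**Method 2.1.** [1, (4.2)–(4.4)]

1) Choose $x^{(1)}$, a closed interval $J\supseteq[0,1]$, and $\lambda_1\in\mathbb R$.
2) Iterate (2.2), where for $k\ge2$ the parameter $\lambda_k$ is the point of $J$ nearest to

$$\hat\lambda_k=1-\frac{(y^{(k)}-y^{(k-1)},d^{(k)})}{\|d^{(k)}\|^2}. \tag{2.3}$$

The method RMMS1 of [1] has $W=I$ and $J=\mathbb R$. The method RMMS2 has $W=I$ and $J=(-\infty,\tau]$, where $\tau>1$.

**Lemma 2.2.** *For $k\ge2$, the iterate $x^{(k+1)}$ is the projection of $y^{(k-1)}$ onto the closed convex set $\{x^{(k)}+\lambda d^{(k)}:\lambda\in J\}$. Moreover,*

$$\hat\lambda_k=(1-\lambda_{k-1})\frac{(d^{(k-1)},d^{(k)})}{\|d^{(k)}\|^2}. \tag{2.4}$$

*Proof.* Formula (2.3) can be written as $\hat\lambda_k=(y^{(k-1)}-x^{(k)},d^{(k)})/\|d^{(k)}\|^2$. This is the coordinate of the projection onto the whole line, which gives the first assertion. The second follows from $y^{(k-1)}-x^{(k)}=(1-\lambda_{k-1})d^{(k-1)}$. □

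**Remark 2.3.** If $\lambda_1=1$, then (2.4) gives $\lambda_2=0$. Hence $d^{(3)}=d^{(2)}$ and $\lambda_3=1$, and the pattern repeats. On every problem, this start reproduces MMS with an idle step after each useful one.

The value of $\lambda_1$ is not stated in [1]. The savings reported there must come from another starting value or from an implementation that differs from the printed formula. We have not rerun those experiments, and we do not claim that the rule is slow for every problem and every $\lambda_1$.

## 3. Convergence analysis

We denote by **(H)** the hypotheses on the data in [1, Theorem 3.8, Case (I)]:

- $A$ and $B$ are $H_+$-matrices, and $A=M_A-N_A$ is an $H$-splitting;
- $|C_{M_A}|\ge|C_{M_B}|\Omega$ and $|N_A|\ge|N_B|\Omega$;
- each $\phi_i$ is a differentiable function of $(z_i,r_i)$, and the diagonal matrices $\Phi_z,\Phi_r$ of partial derivatives satisfy $0\le\Phi_z\le\Psi_z$ and $0\le\Phi_r\le\Psi_r\le D_B$, where $\Psi_z,\Psi_r$ are constant diagonal matrices;
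- $(D_{M_B}-\Psi_r)\Omega\ge D_{M_A}+\Psi_z$.

**Lemma 3.4.** [12, 13] *If $\mathcal N\ge0$ and $\langle M\rangle-\mathcal N$ is a nonsingular $M$-matrix, then so is $\langle M\rangle$. In that case $|M^{-1}|\le\langle M\rangle^{-1}$ and $\rho(\langle M\rangle^{-1}\mathcal N)<1$.*

The next lemma combines the comparison estimate of [1, 3] with Schur's test.

**Lemma 3.5.** *Assume (H). Put $\mathcal N=|M_B\Omega-M_A|+2|N_A|$ and $L=\langle M\rangle^{-1}\mathcal N$. Then $\rho(L)<1$. For $\ell\in(\rho(L),1)$, let*

$$u=(\ell I-L)^{-1}\mathbf 1,\qquad v=(\ell I-L^T)^{-1}\mathbf 1,\qquad W=\operatorname{diag}(v_i/u_i).$$

*Then $\|T(x)-T(x')\|\le\ell\|x-x'\|$ for all $x,x'$.*

*Proof.* Let $P=M_B\Omega-M_A$. The map $MT$ is a sum of functions of one variable each. By the mean value theorem, $M(T(x)-T(x'))=E(x-x')$, where each column of $E$ is a convex combination of the corresponding columns of matrices

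$$M-2A-2\Phi_z=P-2\Phi_z+2N_A,\qquad M-2B\Omega+2\Phi_r\Omega=-P+2\Phi_r\Omega+2N_B\Omega. \tag{3.1}$$

Since $D_P\ge\Psi_z+\Psi_r\Omega$, both are bounded in modulus by $\mathcal N$.

An $H$-splitting of an $H_+$-matrix has positive diagonal entries in $M_A$. The identity $|a+b|+|a-b|=2|a|$ for $|a|\ge|b|$ therefore gives

$$\langle M\rangle-\mathcal N=2(\langle M_A\rangle-|N_A|).$$

By Lemma 3.4, $\rho(L)<1$ and $|T(x)-T(x')|\le L\delta$, where $\delta=|x-x'|$.

The Neumann series shows that $u,v>0$, and clearly $Lu\le\ell u$ and $L^Tv\le\ell v$. By the Cauchy–Schwarz inequality,

$$\|L\delta\|^2\le\sum_i\frac{v_i}{u_i}(Lu)_i\sum_jL_{ij}\frac{\delta_j^2}{u_j}\le\ell\sum_j(L^Tv)_j\frac{\delta_j^2}{u_j}\le\ell^2\|\delta\|^2.\qquad\square$$

**Theorem 3.6.** *Let $T$ be an $\ell$-contraction in $\|\cdot\|$, with $0<\ell<1$. For every $x^{(1)}$, $\lambda_1$ and $J$, Method 2.1 converges to the fixed point $x^*$. For $j\ge0$,*

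$$\begin{aligned}\|d^{(2j+1)}\|&\le\ell^j\big(|1-\lambda_1|+|\lambda_1|\big)\|d^{(1)}\|,\\ \|d^{(2j+2)}\|&\le\ell^j\big(|1-\lambda_1|+\ell|\lambda_1|\big)\|d^{(1)}\|.\end{aligned} \tag{3.2}$$

*This applies under (H) with the weight of Lemma 3.5. For each $\ell$, there is a problem satisfying (H) on which both bounds are equalities for all $j$ and all $\lambda_1\in[0,1]$.*

*Proof.* Put

$$a_k=\|x^{(k+1)}-x^{(k)}\|=|\lambda_k|\,\|d^{(k)}\|,\qquad b_k=\|x^{(k+1)}-y^{(k)}\|=|1-\lambda_k|\,\|d^{(k)}\|.$$

The projection in Lemma 2.2 is nonexpansive. It fixes both $x^{(k)}$ and $y^{(k)}$, and it sends $y^{(k-1)}$ to $x^{(k+1)}$. Hence

$$a_k\le\|y^{(k-1)}-x^{(k)}\|=b_{k-1},\qquad b_k\le\|y^{(k-1)}-y^{(k)}\|\le\ell a_{k-1}.$$

Since $\|d^{(k)}\|\le a_k+b_k$, this proves (3.2). Convergence follows from $\|x^{(k)}-x^*\|\le\|d^{(k)}\|/(1-\ell)$.

For equality, take $n=1$, $A=B=\Omega=1$, $q=0$, $\phi=0$ and $M_A=M_B=1/(1-\ell)$. Then $T(x)=\ell x$. If $x^{(k)}$ lies between $x^{(k-1)}$ and $y^{(k-1)}$, then $y^{(k-1)}$ lies between $x^{(k)}$ and $y^{(k)}$. By induction, $x^{(k+1)}=y^{(k-1)}=\ell x^{(k-1)}$ for all $k\ge2$, which gives equality in (3.2). □

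The loss of half the speed also occurs throughout a natural class of problems.

**Theorem 3.7.** *Let $T$ be order-preserving and a contraction in some norm. Suppose that $T$ is $C^1$ near $x^*$ and that $G=T'(x^*)$ is primitive. If $x^{(1)}\le T(x^{(1)})$, $\lambda_1\in[0,1]$, and Method 2.1 does not terminate, then for every $W$ and $J$,*

$$\lim_{k\to\infty}\frac{\|d^{(k+2)}\|}{\|d^{(k)}\|}=\rho(G).$$

*For a nonterminating MMS sequence from the same point, the one-step ratio $\|d^{(k+1)}\|/\|d^{(k)}\|$ has this limit.*

*Proof.* Suppose that $d^{(k)}\ge0$ and $\lambda_k\in[0,1]$. Then $x^{(k+1)}\ge x^{(k)}$, and

$$d^{(k+1)}=(1-\lambda_k)d^{(k)}+(y^{(k+1)}-y^{(k)})$$

is a sum of two nonnegative vectors. By (2.3) and (2.4), $\hat\lambda_{k+1}\in[0,1]$. Thus $d^{(k)}\ge0$ and $\lambda_k\in[0,1]$ for all $k$, and no truncation occurs. The iterates increase, and they are bounded by $x^*$ because $x\le T(x)$ implies $x\le T^m(x)\to x^*$.

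Since $T$ is Lipschitz, $\|d^{(k+1)}-d^{(k)}\|\le C\lambda_k\|d^{(k)}\|$ for a constant $C$. By (2.4), $\lambda_{k+1}$ is therefore close to $1$ whenever $\lambda_k$ is small. So there is $c>0$ with $\max\{\lambda_k,\lambda_{k+1}\}\ge c$ for all $k$. As $\sum_k\lambda_kd^{(k)}$ converges, the limit of the iterates is a fixed point, namely $x^*$. For large $k$ we can write

$$d^{(k+1)}=\big((1-\lambda_k)I+\lambda_kG_k\big)d^{(k)},\qquad G_k\to G,$$

where $G_k$ is the mean Jacobian along the step.

Put $\mu=\rho(G)\in(0,1)$ and $u^{(k)}=d^{(k)}/\|d^{(k)}\|$. We claim that $u^{(k)}$ tends to the unit Perron vector $v$ of $G$. On the complementary invariant subspace, choose a norm $\|\cdot\|_0$ in which $G$ has norm $\nu<\mu$. The left Perron vector is positive, so every nonnegative unit vector decomposes as $\sigma v+u'$, with $\sigma$ bounded away from zero and $\|u'\|_0$ bounded. For $\lambda\in[0,1]$, the matrix $(1-\lambda)I+\lambda G$ multiplies the ratio $\|u'\|_0/\sigma$ by at most

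$$\frac{1-\lambda+\lambda\nu}{1-\lambda+\lambda\mu}\le1-\lambda(\mu-\nu).$$

Fix $N$. By compactness, every limit point of $u^{(k)}$ is obtained, up to normalization, by applying $2N$ such matrices to a nonnegative unit vector. At least $N$ of them have $\lambda\ge c$. The limit point is thus within $O((1-c(\mu-\nu))^N)$ of $v$. Letting $N\to\infty$ proves the claim.

With $a_k,b_k$ as in the preceding proof, (2.4) and (2.3) give

$$a_{k+1}=b_k\,(u^{(k)},u^{(k+1)}),\qquad b_{k+1}=a_k\,(G_ku^{(k)},u^{(k+1)}).$$

The two inner products tend to $1$ and $\mu$. Hence $a_{k+2}=(\mu+o(1))a_k$ and $b_{k+2}=(\mu+o(1))b_k$. Since $\|d^{(k)}\|=a_k+b_k$, the first assertion follows. For MMS, the same argument with $\lambda_k\equiv1$ gives $u^{(k)}\to v$, and so $\|G_ku^{(k)}\|\to\mu$. □

**Remark 3.8.** By (3.1), $T$ is order-preserving if $\phi$ is as in (H), $A$ and $B$ are $Z$-matrices with positive diagonals, $M_A=D_A/\alpha$ and $M_B=D_B/\alpha$ with $\alpha>0$, and

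$$D_A+D_B\Omega\ge2\alpha\max\{D_A+\Psi_z,\ D_B\Omega\}.$$

It is $C^1$ near $x^*$ if $\phi$ is $C^1$ and $x^*$ has no zero component.

The weight of Lemma 3.5 cannot be omitted, however fast MMS converges.

**Theorem 3.9.** *Let $W=I$ and $0<\varrho<1$. For each of the following assertions there is an HNCP of order $2$ for which it holds. This problem satisfies (H) with the Gauss–Seidel splittings, and its map $T$ is a $\varrho$-contraction in a weighted maximum norm.*

*(I) Let $J=\mathbb R$, or $J=(-\infty,\tau]$ with $\tau\ge1$. On a nonempty open set of data $(x^{(1)},\lambda_1)$, the norms $\|x^{(k)}\|$ grow like $(3/2)^k$ and $\lambda_k\to-1/2$. This set contains data with $\lambda_1\in(0,1)$ arbitrarily close to $1$.*

*(II) Let $J=\mathbb R$. On a nonempty open set of data, all parameters are positive and the iterates approach a cycle of length four.*

*Proof.* Put $\psi=2\varrho/(1-\varrho)$, $s=\varrho/25$, $c=\sqrt{1-s^2}$ and $K=c/s$. The vectors $p=(s,c)^T$ and $p^\perp=(c,-s)^T$ are orthonormal. Given a point $o\in\mathbb R^2$ and a function $g\in C^1(\mathbb R)$ with $|g'|\le25$, take

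$$A=\begin{pmatrix}1&0\\-K&1\end{pmatrix},\qquad B=\begin{pmatrix}1+\psi&0\\-K&1\end{pmatrix},\qquad \Omega=I,\qquad q=-\tfrac12(A+B)o,$$

$$\phi_1=\frac\psi2\Big(z_1-\frac{g(z_1)}{25}\Big),\qquad \phi_2=0.$$

The Gauss–Seidel splittings have $M_A=A$ and $M_B=B$. Then (H) holds with $\Psi_z=\operatorname{diag}(\psi,0)$ and $\Psi_r=0$, and

$$T(x)=o+\frac{\psi|x_1|-2\phi_1(x_1^+)}{2+\psi}\begin{pmatrix}1\\K\end{pmatrix}.$$

This is a $\varrho$-contraction in the norm $\max\{|x_1|,|x_2|/K\}$. For $x_1\ge0$ it reduces to $T(x)=o+g(x_1)p$.

Write $x^{(k)}=o+\xi_kp+w_kp^\perp$ and $y^{(k)}=o+\eta_kp$, and put $t_k=(\xi_k-\eta_k)/w_k$. By Lemma 2.2, an untruncated step gives

$$w_{k+1}=\frac{(\eta_{k-1}-\eta_k)t_k}{1+t_k^2},\qquad \xi_{k+1}=\eta_k+t_kw_{k+1},\qquad \lambda_k=1-\frac{w_{k+1}}{w_k}. \tag{3.3}$$

It follows that

$$t_{k+1}=t_k+\beta_k\Big(t_k+\frac1{t_k}\Big),\qquad \beta_k=\frac{\eta_k-\eta_{k+1}}{\eta_{k-1}-\eta_k}. \tag{3.4}$$

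**Case (I).** Take $o=0$. For $k\ge1$, let $I_k$ be the open interval $(3/2)^k\cdot(4.5,\,5.5)$, and require

$$g=\bar\eta_k:=6\sqrt3\,(-3/2)^k\quad\text{on }I_k.$$

Such a function $g$ exists, because the mean slope across each gap has modulus $12\sqrt3<25$. Consider the points

$$\bar x^{(k)}=(3/2)^k\big((-1)^k\sqrt3\,p+5p^\perp\big).$$

Since $s<1/25$, the first component of $\bar x^{(k)}$ lies in $I_k$. These points satisfy (3.3) with $t_k=(-1)^{k+1}\sqrt3$ and $\lambda_k=-1/2$.

For any orbit whose first components lie in the intervals $I_k$, we have $\beta_k=-3/2$. With $h_k=(-1)^{k+1}t_k$, equation (3.4) becomes

$$h_{k+1}=\frac12\Big(h_k+\frac3{h_k}\Big),$$

which is Heron's iteration for $\sqrt3$. By (3.3), the vector $(2/3)^{k+1}x^{(k+1)}$ depends only on $h_k$ and the parity of $k$, and it is continuous in $h_k$. Hence there is $\delta\in(0,1)$, independent of $k$, such that $|h_k-\sqrt3|<\delta$ implies

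$$x_1^{(k+1)}\in I_{k+1},\qquad w_{k+1}>0,\qquad |h_{k+1}-\sqrt3|<\delta.$$

When $w_k$ and $w_{k+1}$ are positive, the parameter in (3.3) is less than $1$, so the cap is inactive.

Let $U$ be the set of data for which $x_1^{(2)}\in I_2$, $x_1^{(3)}\in I_3$, $w_3>0$ and $|h_3-\sqrt3|<\delta$. This set is open. On $U$, induction gives $h_k\to\sqrt3$, and (3.3) yields the stated growth and the limit of $\lambda_k$.

It remains to find data in $U$. Put $\bar y=\bar\eta_1p$, and for $\sigma>1$ take

$$x^{(1)}=\bar y+\sigma(\bar x^{(2)}-\bar y),\qquad\lambda_1=1-1/\sigma.$$

As $\sigma\to\infty$, the component $x_1^{(1)}$ tends to $+\infty$. Since $g$ oscillates with growing amplitude, $g(x_1^{(1)})=\bar\eta_1$ for arbitrarily large $\sigma$. For those values, $y^{(1)}=\bar y$ and $x^{(2)}=\bar x^{(2)}$. Hence $x^{(3)}=\bar x^{(3)}$, and the data lie in $U$.

**Case (II).** Take $o=50p^\perp$. Define points $\bar x^{(k)}$ and values $\bar\eta_k$ by

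$$(\bar\xi_1,\bar w_1,\bar\eta_1)=(-5,-4\sqrt5,7),\qquad(\bar\xi_2,\bar w_2,\bar\eta_2)=(25,6\sqrt5,-35),$$

with all three signs reversed when $k$ increases by $2$. The four first components are positive and more than $4$ apart. Values of $\bar\eta_k$ at neighboring components differ by at most $28$. We can therefore choose $g$ equal to $\bar\eta_k$ near $\bar x_1^{(k)}$.

Substitution shows that this cycle satisfies (3.3), with

$$(t_k,\beta_k,\lambda_k)=\begin{cases}(3/\sqrt5,\ 3/2,\ 5/2),&k\text{ odd},\\(2\sqrt5,\ -2/3,\ 1/3),&k\text{ even}.\end{cases}$$

The derivatives $1+\beta_k-\beta_k/t_k^2$ of the two maps (3.4) are $5/3$ and $11/30$. Their product is $11/18<1$, so the cycle of slopes is attracting. By (3.3), slopes near this cycle keep the iterates in the neighborhoods where $g$ is constant. Thus all data sufficiently near $(\bar x^{(1)},5/2)$ have the stated behavior. □

**Remark 3.10.** These results compare with [1] as follows.

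- Theorem 3.6 needs no bound on the size or sign of the parameters.
- By Theorem 3.9 (I), the cap does not guarantee convergence. This does not contradict [1, Theorem 3.8], which assumes positive parameters.
- By Theorem 3.9 (II), excluding negative parameters does not repair the uncapped Euclidean rule.

## 4. Selection strategy for relaxation parameters

Let $T_\lambda(x)=x+\lambda(T(x)-x)$, and let $\ell(\lambda)$ be its Lipschitz constant in $\|\cdot\|$. After a step of (2.2) with $\lambda_j>0$, define

$$u^{(j)}=\frac{d^{(j)}}{\|d^{(j)}\|},\qquad v^{(j)}=\frac{d^{(j)}-d^{(j+1)}}{\lambda_j\|d^{(j)}\|},\qquad f_j(\lambda)=\|u^{(j)}-\lambda v^{(j)}\|^2.$$

Direct substitution gives

$$f_j(\lambda)=\frac{\|T_\lambda(x^{(j+1)})-T_\lambda(x^{(j)})\|^2}{\|x^{(j+1)}-x^{(j)}\|^2}\le\ell(\lambda)^2,\qquad f_j(\lambda_j)=\frac{\|d^{(j+1)}\|^2}{\|d^{(j)}\|^2}. \tag{4.1}$$

One step therefore tests every constant parameter at once, without any differentiability. We choose the parameter that has done best so far.

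**Method 4.11.**

1) Choose $x^{(1)}$ and $\lambda_1>0$, for example $\lambda_1=1$.
2) Iterate (2.2). Once $d^{(k+1)}$ is known, take the minimizer of $f_1+\dots+f_k$:

$$\lambda_{k+1}=\frac{\sum_{j=1}^k(u^{(j)},v^{(j)})}{\sum_{j=1}^k\|v^{(j)}\|^2}. \tag{4.2}$$

Like Method 2.1, this uses one evaluation of $T$ and $O(n)$ further operations per step. It keeps one previous vector and two running sums.

**Theorem 4.12.** *Suppose that $\ell(\lambda)<1$ for some $\lambda>0$. This holds under (H) with the weight of Lemma 3.5. Put $\ell_*=\min_{\lambda\in\mathbb R}\ell(\lambda)$.*

*(I) Method 4.11 is well defined, has positive parameters, and converges to the unique fixed point $x^*$ from all initial data. For $k\ge2$,*

$$\|d^{(k+1)}\|\le\frac{1+\ell_*}{1-\ell_*}\,\sqrt{3k}\;\ell_*^{\,k-1}\,\|d^{(2)}\|. \tag{4.3}$$

*(II) If $T$ is also $C^1$ near $x^*$ and the method does not terminate, then, with $H=I-T'(x^*)$,*

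$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\min_\lambda\|I-\lambda H\|=\limsup_{x\to x^*}\ \min_\lambda\frac{\|T_\lambda(x)-x^*\|}{\|x-x^*\|}. \tag{4.4}$$

*The last quantity is the worst local one-step factor of the ideal rule.*

*Proof.* **Part (I).** The function $\ell(\lambda)$ is finite, convex and coercive, and $\ell(0)=1$. It therefore attains its minimum $\ell_*<1$ at some $\lambda_*>0$. The contraction $T_{\lambda_*}$ has a unique fixed point $x^*$, and

$$\|x^{(k)}-x^*\|\le\frac{\lambda_*}{1-\ell_*}\|d^{(k)}\|. \tag{4.5}$$

If $\lambda_j>0$, then (4.1) gives $\|u^{(j)}-\lambda_*v^{(j)}\|\le\ell_*$. Hence

$$(u^{(j)},v^{(j)})>0,\qquad1-\ell_*\le\lambda_*\|v^{(j)}\|\le1+\ell_*. \tag{4.6}$$

By induction, all parameters in (4.2) are defined and positive.

Put $S_k=\sum_{j\le k}\|v^{(j)}\|^2$ and $m_k=\min_\lambda\sum_{j\le k}f_j(\lambda)$. For $k\ge2$, the choice of $\lambda_k$ means that

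$$\sum_{j<k}f_j(\lambda)=m_{k-1}+S_{k-1}(\lambda-\lambda_k)^2.$$

With $w=u^{(k)}-\lambda_kv^{(k)}$, we obtain

$$m_k-m_{k-1}=\min_t\big\{S_{k-1}t^2+\|w-tv^{(k)}\|^2\big\}=\|w\|^2-\frac{(w,v^{(k)})^2}{S_k}\ge\frac{S_{k-1}}{S_k}f_k(\lambda_k).$$

Summing and using (4.1) gives

$$\sum_{j=2}^k\frac{S_{j-1}}{S_j}\,\frac{\|d^{(j+1)}\|^2}{\|d^{(j)}\|^2}\le m_k.$$

The product of these $k-1$ terms telescopes. By the arithmetic–geometric mean inequality,

$$\frac{S_1}{S_k}\,\frac{\|d^{(k+1)}\|^2}{\|d^{(2)}\|^2}\le\Big(\frac{m_k}{k-1}\Big)^{k-1}\le3\Big(\frac{m_k}k\Big)^{k-1}. \tag{4.7}$$

Now $m_k\le k\ell_*^2$ by (4.1), and $S_k/S_1\le k(1+\ell_*)^2/(1-\ell_*)^2$ by (4.6). This proves (4.3), and convergence follows from (4.5).

**Part (II).** Since $x^{(j)}\to x^*$, we have $v^{(j)}-Hu^{(j)}\to0$. Thus $\limsup_k m_k/k\le\|I-\lambda H\|^2$ for every fixed $\lambda$. The inequality in (4.4) follows from (4.7) and (4.5).

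The matrix $H$ is nonsingular because $\|I-\lambda_*H\|<1$. Hence the last quantity in (4.4) equals

$$\max_{\|u\|=1}\ \min_\lambda\|u-\lambda Hu\|.$$

The interchange of maximum and minimum is Gustafson's min–max theorem [14]. We include a proof in the real case. Let $\lambda_0$ minimize $\|I-\lambda H\|$, and let $V$ be the subspace on which $I-\lambda_0H$ attains its norm. The derivative of $\|u-\lambda Hu\|^2$ at $\lambda_0$ is a quadratic form in $u\in V$. If this form were definite, a small change of $\lambda_0$ would reduce the norm. It therefore vanishes at some unit vector $u\in V$. For this vector, $\min_\lambda\|u-\lambda Hu\|=\|I-\lambda_0H\|$. The opposite inequality between the two sides is immediate. □

**Remark 4.13.**

- Keeping only the last term of each sum in (4.2) gives the secant rule of [7, 8]. The update of $m_k$ is the usual recursive least-squares identity. The passage from a sum of contraction ratios to a convergence rate through the arithmetic–geometric mean inequality follows [11]. Here (4.1) removes the need for smoothness or an objective, and the telescoping of $S_{j-1}/S_j$ limits the prefactor to order $\sqrt k$.
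- No choice of scalar parameters improves on $\ell_*$ for all problems satisfying (H). Take $A=B=\left(\begin{smallmatrix}1&-t\\t&1\end{smallmatrix}\right)$ with $0<t<1$, $M_A=M_B=\Omega=W=I$, $q=0$ and $\phi=0$. Every $T_\lambda$ is a scaled rotation, so $\|T_\lambda(x)\|=\ell(\lambda)\|x\|\ge\ell_*\|x\|$.
- The guarantees concern operator norms. For a nonnormal Jacobian, the asymptotic factor of MMS can be smaller than the bound (4.4), so we do not claim a gain on every problem.

## 5. Examples

The following bounds are analytic; no numerical experiments are reported. Let $Z$ be the lower shift matrix of order $m$, and put $Z_1=I\otimes Z$ and $Z_2=Z\otimes I$. We take $W=I$ and

$$B=8I-Z_1-Z_1^T,\qquad A=B-Z_2-Z_2^T.$$

These are the matrices of [1, Example 5.10] with the diagonal shifts $\mu=\nu=4$.

**Example 5.14.** Let $\phi$ be as in (H) with $\Psi_z=\Psi_r=I$. Use the SOR splittings with $0.8\le\alpha\le1.2$. Put $a=8/\alpha$ and $\Omega=\omega I$ with $\omega=(a+1)/(a-1)$, as in Experiment 2 of [1]. Then $M=a(1+\omega)I-(1+\omega)Z_1-Z_2$, so

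$$\|M^{-1}\|\le\frac{a-1}{2a^2-3a+1}.$$

The diagonal entries in (3.1) have modulus at most $(2a|a-8|+16)/(a-1)$. The off-diagonal parts are bounded entrywise by

$$(\omega-1)Z_1+Z_2+2\omega Z_1^T+2Z_2^T,$$

whose norm is at most $3\omega+2=(5a+1)/(a-1)$. Hence

$$\ell(1)\le\frac{2a|a-8|+5a+17}{2a^2-3a+1}<1\qquad\text{for }\ \frac{20}3\le a\le10.$$

At $\alpha=0.8$, $1$ and $1.2$, this bound equals $107/171$, $19/35$ and $613/629$. Thus RMMS1, RMMS2 and Method 4.11 all converge on this family, for every $m$, $q$ and start, without weighting.

**Example 5.15.** Let $\phi=0$, $\Omega=I$ and $M_A=M_B=(8/\alpha)I$ with $0<\alpha<1$. Put $\kappa=\frac12\cos\frac\pi{m+1}$. Then

$$T_\lambda(x)=x-\frac{\alpha\lambda}8(Ax^+-Bx^-+q),\qquad \ell(\lambda)\le|1-\alpha\lambda|+\alpha|\lambda|\kappa.$$

Hence $\ell_*\le\kappa<1/2$ for every $\alpha$.

The map $T$ is order-preserving. If $x^*>0$, its Jacobian $I-\alpha A/8$ is primitive, with spectral radius $1-\alpha(1-\kappa)$. For the nonterminating orbits of Theorem 3.7, the asymptotic factors are as follows.

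| Method | Factor per step | Limit as $m\to\infty$ for $\alpha=0.8$ |
|---|---|---|
| Method 2.1 | $\sqrt{1-\alpha(1-\kappa)}$ | $0.7746$ |
| MMS | $1-\alpha(1-\kappa)$ | $0.6$ |
| Method 4.11 | at most $\kappa$ | at most $0.5$ |

## 6. Conclusions

Substituting the previous half-step for the solution turns error minimization into a projected MMS iteration with a delay of one step. When the MMS map contracts in the norm used by the rule, this gives convergence without a cap, at half the worst-case speed. Under (H) alone, the unweighted rule can diverge. In a contracting norm, the least-squares rule (4.2) attains the best constant-parameter contraction factor at the same order of cost per step.

Two questions remain open here: whether the prefactor $\sqrt k$ in (4.3) can be removed, and whether a comparably simple rule competes with the best diagonal relaxation matrix.

## References

1. L. Tian, S. Liu, H. Zheng, X. Lu, A relaxation-type accelerating iteration method for large sparse horizontal nonlinear complementarity problems, *Electron. Res. Arch.*, **33** (2025), 7442–7462.
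2. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
3. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for a class of horizontal nonlinear complementarity problems, *Numer. Algorithms*, **87** (2021), 667–687.
4. H. Zheng, W. Li, S. Vong, A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems, *Numer. Algorithms*, **74** (2017), 137–152.
5. H. H. Bauschke, Y. Gao, On a result by Baillon, Bruck, and Reich, preprint, arXiv:2404.04402.
6. N. Lepage-Saucier, Anderson acceleration with adaptive relaxation for convergent fixed-point iterations, preprint, arXiv:2408.16920.
7. B. M. Irons, R. C. Tuck, A version of the Aitken accelerator for computer iteration, *Int. J. Numer. Methods Eng.*, **1** (1969), 275–277.
8. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
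9. O. Burdakov, Y. H. Dai, N. Huang, Stabilized Barzilai–Borwein method, *J. Comput. Math.*, **37** (2019), 916–936.
10. A. K. S. Sengar, B. Kumar, Deepmala, Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems, preprint, arXiv:2612.14507.
11. W. Gao, Y. C. Chu, Y. Ye, M. Udell, Gradient methods with online scaling, preprint, arXiv:2411.01803.
12. A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.
13. A. Frommer, G. Mayer, Convergence of relaxed parallel multisplitting methods, *Linear Algebra Appl.*, **119** (1989), 141–152.
14. K. Gustafson, *Antieigenvalue Analysis*, World Scientific, 2012.
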